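\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath,mathrsfs}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Identification of Semi-Markov Volatility Models]{Identification of Semi-Markov Volatility Models with Any Number of Regimes from Returns at One Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The regimes of a switching volatility model are hidden, and several of them may be visited between two recorded prices. We show that returns at one fixed frequency can nevertheless determine the continuous-time model. The hidden process is stationary and semi-Markov. It has an unknown finite number of distinct variance levels, an arbitrary irreducible transition matrix, and one arbitrary sojourn density of finite mean for each regime. The drift is affine in the variance, and the jumps form an unknown independent L\'evy process with all exponential moments. If every regime can outlast two sampling steps, then the law of the returns determines the entire model, including the number of regimes and the sojourn densities at durations shorter than one step. No smoothness, rank or genericity condition is needed. An example with seven regimes and short deterministic sojourns shows that the conclusion fails for unrestricted sojourn laws. As a consequence we obtain a consistent estimator on compact classes of models, and a test of any compact class of Markov switching models which is consistent against every non-Markov alternative of the above type.
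\end{abstract}
\maketitle

\noindent{\bf Key words:} Regime switching models, Semi-Markov processes, Identifiability, Aliasing\\
{\bf AMSC:} 62M09, 60K15, 62G05, 91G70

\section{Introduction}

Since the work of Merton \cite{Mer} on jumps and of Hamilton \cite{Ham} on regimes, it has become common to model an asset price by a jump diffusion whose volatility switches among a few hidden levels. Markov switching forces the time spent at a level to be exponential. Semi-Markov switching allows any law for this time \cite{Yu}, and reproduces the slowly decaying correlation of squared returns better \cite{BB}.

Das and Goswami \cite{DG} and Das, Goswami and Rajani \cite{DGR} compare the two hypotheses for binary regimes, using the durations of squeezes and expansions of the Bollinger band. Simulations in these papers show that such durations respond to the transition kernel. The sojourn laws fitted there are gamma laws. Wider classes of laws and a third regime are proposed in \cite{DGR} for future work. This programme rests on a prior question: does the law of the discretely recorded returns determine the regime process at all?

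There are reasons for doubt. Different continuous-time models often agree on a grid. This is the aliasing problem, known for linear systems \cite{Phi,HS} and even for Markov chains whose states are observed \cite{SS}. Moreover, a return depends on the regimes only through the variance accumulated during one step. With two regimes that number gives the time spent in each. With three or more it does not, because a stay at a middle level can be imitated by stays at a lower and a higher level.

Identifiability of hidden regimes has been studied extensively when the switching occurs only at the observation times. We refer to \cite{AMR,GCR} for hidden Markov models, and to \cite{BMMWL,SPM} for recent results on switching autoregressions and discrete duration laws. In continuous time, \cite{Ryd,Lar} treat finite Markov chains with a continuous record of observations. The results of \cite{Duv} on renewal reward processes and of \cite{Che} on switching jump diffusions let the sampling step tend to zero. At a fixed step, an unknown random clock is recognized as an obstacle to identification \cite{BT}. We know of no published result which recovers an unknown number of hidden regimes and their nonparametric continuous-time sojourn laws from a fixed grid.

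In this paper we prove such a result, Theorem \ref{main}. We consider stationary models with distinct variance levels, in which each regime has its own sojourn density of finite mean and the next regime is drawn independently of the time spent. The drift is affine in the variance. The jumps do not depend on the regime and have all exponential moments, as in Merton's model. If each regime can outlast two sampling steps, then no other model of this kind, with any number of regimes, produces the same law of returns. The last condition holds at every frequency for gamma, Weibull, lognormal and all other laws with unbounded support. Thus the sampling step may be far longer than a typical sojourn.

The idea is to examine the sojourn which covers one grid point. We construct statistics of the past and of the future which, in the limit, weight its age and its residual life exponentially, and in which no trace of the grid remains. Their joint expectation is a sum over the regimes of divided differences of Laplace transforms. The main step is to show that different regimes cannot compensate each other in this sum. The transforms need not have any useful analytic continuation, so we separate the terms algebraically, in a tensor product of function fields.

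Several ingredients are borrowed. Hadamard's factorization theorem is used to remove an unknown noise in \cite{GLL}. The eigenvalue asymptotics for light tails are classical for Markov additive processes \cite{NN}. Our treatment of heavy tails follows the principle of a single big jump \cite{FKZ}. The fact that a divided difference has low rank once its denominator is cleared is the basis of the theory of displacement structure \cite{KS}.

The rest of the paper has six sections. In Section \ref{jumps} we state the model and remove the jumps and the Brownian noise. The statistics mentioned above are constructed in Section \ref{probes}. Section \ref{algebra} contains two algebraic lemmas. In Section \ref{ident} we identify the regime model and give the counterexample. Section \ref{stat} deals with estimation and testing, and Section \ref{concl} lists what remains open.

\section{Removal of jumps}\label{jumps}

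\subsection{Model hypothesis}
Let $I$ be a finite set of at least two regimes, with distinct variance levels $v_i>0$. Let $P=(p_{ij})$ be an irreducible stochastic matrix on $I$ with zero diagonal. The regime process $X$ stays at $i$ for a time with survival function $\bar F_i$ and then, independently of that time, moves to $j$ with probability $p_{ij}$. We take $X=\{X_t\}_{t\in\mathbb R}$ to be stationary. The logarithm of the price is given by
\begin{equation}\label{model}
dY_t=\beta\, v_{X_t}\,dt+\sqrt{v_{X_t}}\,dW_t+dJ_t .
\end{equation}
Here $\beta$ is real, $W$ is a Brownian motion, and $J$ is a L\'evy process without Gaussian part, in which the constant part of the drift is included. The processes $X$, $W$ and $J$ are independent. By a \emph{model} $\M$ we mean a choice of the levels, $P$, the sojourn laws, $\beta$ and the law of $J$ such that
\begin{itemize}
\item[(A1)] each sojourn law has a density $f_i$ and a finite mean $m_i$,
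\item[(A2)] $\EE e^{cJ_1}<\infty$ for every real $c$.
\end{itemize}
The form of the drift is that of \cite{BNS}. The equation $dS_t=S_{t-}(\mu(X_{t-})dt+\sigma(X_{t-})dW_t+dM_t)$ of \cite{DGR} leads to \eqref{model} whenever $\mu(i)$ is an affine function of $\sigma(i)^2$. This is so for constant $\mu$, and for any two regimes with distinct volatilities.

For a fixed $\Delta>0$, the returns and the integrated variances are
$$r(n):=Y_{n\Delta}-Y_{(n-1)\Delta},\qquad V_n:=\int_{(n-1)\Delta}^{n\Delta}v_{X_t}\,dt .$$

\begin{Definition}
Two models are called equivalent if their return sequences have the same law.
\end{Definition}

Up to Subsection \ref{summary} we choose the unit of time so that $\Delta=1$, and we fix two equivalent models $\M$ and $\M^*$. A star marks the objects of the second model. Regimes of the two models carry the same label exactly when they have the same level. We assume, for the first model only, that
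\begin{equation}\label{one}
\bar F_i(1)>0\qquad\text{for every }i\in I .
\end{equation}

We recall the standard description of the stationary process. The rates $\nu_i$ of entry into the regimes satisfy $\nu P=\nu$ and $\sum_i\nu_im_i=1$. At a fixed time, the regime $i$, the age $y$ and the residual life $y'$ of the current sojourn have joint density $\nu_if_i(y+y')$. Given these, the paths before and after that sojourn are independent. The time-reversed process is of the same type, with the same $f_i$ and $\nu_i$ and with transition probabilities $\nu_jp_{ji}/\nu_i$.

\subsection{Steps without a switch}

\begin{Lemma}\label{atoms}
In any model, $\PP(V_1=v,\ X\text{ switches in }(0,1))=0$ for every real $v$. Consequently, for $n\ge1$, the events $\{V_1=\dots=V_n=v_i\}$ and $\{X\equiv i\text{ on }[0,n]\}$ coincide almost surely, and have probability $\nu_i\int_n^\infty\bar F_i(t)\,dt$.
\end{Lemma}
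\begin{proof}
Fix the sequence of regimes visited during $[0,1]$. By (A1) the switching times have a joint density. If there is at least one switch, then $V_1$ is a nonconstant affine function of these times, since consecutive levels differ. This gives the first claim, and the others follow from it.
\end{proof}

\subsection{From returns to integrated variances}

\begin{Theorem}\label{reduction}
We have $\beta=\beta^*$, the processes $J$ and $J^*$ have the same law, and so do the sequences $\{V_n\}$ and $\{V^*_n\}$.
\end{Theorem}
\begin{proof}
By (A2), $\EE e^{uJ_1}=e^{\psi(u)}$ with $\psi$ entire and $\psi(0)=0$. As $J$ has no Gaussian part, $\psi(\ii u)/u^2\to0$ when $u\to\infty$ along the reals (see \cite{Sat} for both facts). Conditioning on $X$ gives, for complex $u_1,\dots,u_m$,
\begin{equation}\label{mgf}
\EE\exp\sum_{n=1}^m u_nr(n)=\exp\Big(\sum_{n=1}^m\psi(u_n)\Big)\,\EE\exp\sum_{n=1}^m\Big(\beta u_n+\frac{u_n^2}2\Big)V_n .
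\end{equation}
The function $G(u):=\EE e^{(\beta u+u^2/2)V_1}$ is entire of order at most two, and so is $G^*$. By \eqref{mgf}, $G=e^{\psi^*-\psi}G^*$. Hence $G$ and $G^*$ have the same zeros, and by Hadamard's theorem $\psi^*-\psi$ is a polynomial of degree at most two. Its constant and quadratic terms vanish. Thus $G(u)=e^{cu}G^*(u)$ with $c$ real.

Next, $G(-2\beta-u)=G(u)$ and $G^*(-2\beta^*-u)=G^*(u)$. With $\tau:=2(\beta^*-\beta)$ these symmetries give
\begin{equation}\label{quasi}
G(u+\tau)=e^{-2c(u+\beta^*)}G(u).
\end{equation}
Let $v_+$ be the largest level of $\M$, and put $\ell(u):=\ln G(u)-v_+(\beta u+u^2/2)$ for real $u$. Then $\ell(0)=0$. As $u\to\infty$, $\ell(u)$ tends to $\ln\PP(V_1=v_+)$, which is finite and negative by \eqref{one} and Lemma \ref{atoms}. By \eqref{quasi}, $\ell(u+\tau)-\ell(u)$ is affine in $u$. It tends to zero, so it vanishes identically. A periodic function with a limit is constant, and $\ell$ is not constant. Hence $\tau=0$, and then $c=0$ by \eqref{quasi}. So $\beta=\beta^*$ and $\psi=\psi^*$. Since $u\mapsto\beta u+u^2/2$ maps $\CC$ onto $\CC$, the last claim follows from \eqref{mgf}.
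\end{proof}

Comparing the atoms of $V_1$ and $V_1^*$ by means of Lemma \ref{atoms}, we obtain
\begin{equation}\label{subset}
I\subset I^*,\qquad \bar F^*_i(1)>0\ \text{ for }i\in I,\qquad \bar F^*_i(1)=0\ \text{ for }i\in I^*\setminus I .
\end{equation}
At this stage $\M^*$ may still have additional short-lived regimes.

\section{Probing a single sojourn}\label{probes}

\subsection{The basic identities}
We call a regime \emph{light} if its sojourn law has a finite exponential moment of some positive order, and \emph{heavy} otherwise. By Lemma \ref{atoms}, for $n\ge1$,
\begin{equation}\label{wn}
w_i(n):=\PP(V_0\ne v_i,\ V_1=\dots=V_n=v_i)=\nu_i\int_n^{n+1}\bar F_i(t)\,dt .
\end{equation}
A regime is light if and only if $w_i(n)$ decays at least geometrically. So the two models have the same heavy regimes. We fix $\eps>0$ such that all light sojourn laws of both models have an exponential moment of order $2\eps$. We put $\eps_i:=\eps$ for light $i$ and $\eps_i:=0$ for heavy $i$.

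Let $\mathcal R$ be a bounded function of finitely many of $V_1,V_2,\dots$. Its \emph{profile} $R(i,y)$ is its conditional expectation given that $X_0=i$ and that the residual life at time $0$ is $y$. The profile $L(i,y)$ of a bounded function $\mathcal L$ of finitely many of $V_0,V_{-1},\dots$ is defined in the same way, using the age. Let $\mathcal R^{(n)}$ denote $\mathcal R$ evaluated at $V_{n+1},V_{n+2},\dots$. The description of the stationary process gives, for $n\ge0$,
\begin{equation}\label{pair}
\EE\big[\mathcal L\,\one_{\{X\equiv i\text{ on }[0,n]\}}\,\mathcal R^{(n)}\big]=\nu_i\int_0^\infty\!\!\int_0^\infty L(i,y)R(i,y')f_i(y+n+y')\,dy\,dy' .
\end{equation}

\begin{Definition}[Probe]\label{probe}
A probe consists of an open segment $S\subset\CC$, a continuous function $z$ on $S$, and continuous zero-free functions $\lambda_i,\rho_i$ $(i\in I)$ and $\lambda^*_i,\rho^*_i$ $(i\in I^*)$ on $S$, with the following properties. Put $a_i(\theta):=z(\theta)-\theta v_i$. For each $\theta\in S$,
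\begin{itemize}
\item[(i)] there is a sequence of functions $\mathcal R_m$, the same in both models, whose profiles converge almost everywhere to $\rho_i(\theta)e^{-a_i(\theta)y}$ in $\M$ and to $\rho^*_i(\theta)e^{-a_i(\theta)y}$ in $\M^*$, and are bounded in modulus by $C(\theta)e^{\eps_iy}$;
\item[(ii)] there is a sequence $\mathcal L_m$ with the same properties for $\lambda_i$ and $\lambda_i^*$.
\end{itemize}
\end{Definition}

For a function $f$ on $(0,\infty)$ we write
$$\hat f(a):=\int_0^\infty e^{-at}f(t)\,dt,\qquad \Gamma[f](a,b):=\int_0^\infty\!\!\int_0^\infty e^{-ay-by'}f(y+y')\,dy\,dy'.$$
Integration along the lines $y+y'=t$ shows that
\begin{equation}\label{divdiff}
(b-a)\,\Gamma[f](a,b)=\hat f(a)-\hat f(b).
\end{equation}

\begin{Lemma}\label{identities}
Take two probes, possibly the same, with variables $\theta$ and $\eta$. Let $a_i=a_i(\theta)$ and $\lambda_i,\lambda_i^*$ belong to the first. Let $b_i=b_i(\eta)$ denote the exponents of the second, and let $\rho_i,\rho_i^*$ belong to the second. Put $c_i:=\nu_i\lambda_i(\theta)\rho_i(\eta)$ and $c^*_i:=\nu^*_i\lambda^*_i(\theta)\rho^*_i(\eta)$. Then
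\begin{align}
\sum_{i\in I}c_i\,\Gamma[f_i](a_i,b_i)&=\sum_{i\in I^*}c^*_i\,\Gamma[f^*_i](a_i,b_i),\label{total}\\
c_i\,\Gamma[f_i(n+\cdot)](a_i,b_i)&=c^*_i\,\Gamma[f^*_i(n+\cdot)](a_i,b_i)\qquad(i\in I,\ n\ge1).\label{single}
\end{align}
\end{Lemma}
\begin{proof}
For $n\ge1$ the left side of \eqref{pair} is determined by the law of $\{V_n\}$, by Lemma \ref{atoms}. For $n=0$ the same holds for its sum over $i$. We insert $\mathcal L_m$ and $\mathcal R_m$ and let $m\to\infty$. Dominated convergence applies because $\int_0^\infty te^{\eps_it}f_i(t)\,dt$ is finite in both models.
\end{proof}

It remains to construct probes. The construction depends on the number of heavy regimes.

\subsection{At most one heavy regime}
We use the Markov renewal theorem in the following form \cite[Section VII.4]{Asm}. Let $Q=(Q_{ij}(dt))$ be a finite irreducible semi-Markov kernel with densities and finite means, and let $\pi$ be the invariant law of its embedded chain. If the functions $g_i$ are continuous and decay exponentially, then the locally bounded solution of $u=g+Q*u$ satisfies, for every $i$,
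\begin{equation}\label{krt}
\lim_{t\to\infty}u_i(t)=\sum_j\pi_j\int_0^\infty g_j(t)\,dt\Big/\sum_{j,l}\pi_j\int_0^\infty t\,Q_{jl}(dt).
\end{equation}

\begin{Lemma}\label{light}
If at most one regime is heavy, then there is a probe on a real interval for which $z$ is real and strictly convex, and $a_i>-\eps_i$ for all $i$.
\end{Lemma}
\begin{proof}
Let $\bar v:=\EE V_1=\sum_i\nu_im_iv_i$. Choose an open interval $S$ with endpoint $0$ on which $\theta(\bar v-v_i)\ge-\eps_i$ for all $i\in I^*$. This is possible, since a single heavy regime only prescribes the sign of $\theta$. We work in $\M$ first. For $\theta\in S$ and $z\ge\theta\bar v$, let $s(z,\theta)$ be the spectral radius of the matrix $\big(p_{ij}\hat f_j(a_j)\big)$, where $a_j=z-\theta v_j$, and let $x$ be its positive right eigenvector with sum one.

Take $z=\theta\bar v$. By concavity of the logarithm,
$$\ln s+\ln x_i\ge\sum_jp_{ij}\big(\ln\hat f_j(a_j)+\ln x_j\big).$$
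We sum with the weights $\nu_i$ and apply Jensen's inequality, which is strict because some $a_j$ is nonzero. This gives
$$\Big(\sum_i\nu_i\Big)\ln s\ \ge\ \sum_j\nu_j\ln\hat f_j(a_j)\ >\ -\sum_j\nu_jm_ja_j=0 .$$
The function $s$ is continuous, strictly decreasing in $z$, and tends to $0$ as $z\to\infty$. Hence $s(z,\theta)=1$ has a unique root $z(\theta)>\theta\bar v$, which is continuous in $\theta$. In particular $a_i(\theta)>-\eps_i$.

Let $\theta_1\ne\theta_2$, let $x^1,x^2$ be the eigenvectors at the two roots, and put $\bar a_j:=(a_j(\theta_1)+a_j(\theta_2))/2$. The Cauchy--Schwarz inequality gives
$$\sum_jp_{ij}\hat f_j(\bar a_j)\sqrt{x^1_jx^2_j}\le\sqrt{x^1_ix^2_i}.$$
This is strict for some $i$, because $a_j(\theta_1)\ne a_j(\theta_2)$ for some $j$. So $s<1$ at the midpoint of the chord, and $z$ is strictly convex.

Now let $\mathcal R_m:=\exp(\theta(V_1+\dots+V_m)-mz(\theta))=\exp(-\int_0^ma_{X_t}dt)$. Let $u_i(t)$ be the expectation of $\exp(-\int_0^ta_{X_{t'}}dt')$ when a sojourn in $i$ ends at time $0$. The profile of $\mathcal R_m$ equals $e^{-a_iy}u_i(m-y)$ for $y\le m$, and $e^{-a_im}$ for $y>m$. Conditioning on the next sojourn, we get
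$$u_i(t)=\sum_jp_{ij}e^{-a_jt}\bar F_j(t)+\sum_jp_{ij}\int_0^te^{-a_jy}f_j(y)\,u_j(t-y)\,dy .$$
Thus \eqref{krt} applies to $u_i/x_i$, with $Q_{ij}(dt)=p_{ij}e^{-a_jt}f_j(t)(x_j/x_i)\,dt$. It follows that $u_i$ is bounded and has a limit $\rho_i(\theta)$. By the formula in \eqref{krt}, this limit is positive and continuous in $\theta$. So the profiles converge and are dominated as required.

In particular $\EE\mathcal R_m$ has a positive finite limit, whence
$$z(\theta)=\lim_{m\to\infty}\frac1m\ln\EE e^{\theta(V_1+\dots+V_m)} .$$
The same construction in $\M^*$, and in the two reversed processes, therefore leads to the same function $z$. It provides $\rho^*_i$, $\lambda_i$ and $\lambda_i^*$.
\end{proof}

\subsection{Heavy regimes}
With two heavy regimes the root $z(\theta)$ need not exist. Instead we use the fact that a very long sojourn begins at an almost uniform position within a step.

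\begin{Lemma}\label{heavy}
For each heavy regime $h$ there is a probe with $z(\theta)=\theta v_h$ on $S=\{\ii t:0<t<t_0\}$, for every sufficiently small $t_0>0$.
\end{Lemma}
\begin{proof}
Here $a_j=\theta(v_h-v_j)$ is imaginary. Let $D$ be the diagonal matrix of the complex measures $e^{-a_jt}f_j(t)\,dt$. For $j\ne l$ the total variation of $D_{jj}*D_{ll}$ is
$$\int_0^\infty\Big|\int_0^te^{-(a_j-a_l)y}f_j(y)f_l(t-y)\,dy\Big|\,dt<1,$$
since $e^{-(a_j-a_l)y}$ is not constant on any set of positive measure. As $P$ has zero diagonal, the series $U:=\sum_{n\ge0}(PD)^{*n}P$ converges geometrically in total variation, locally uniformly in $\theta$. Its entry $U_{ih}([0,t])$ is the expectation, after an exit from $i$ at time $0$, of the sum of $\exp(-\int_0^Ta_{X_{t'}}dt')$ over the times $T\le t$ of entry into $h$.

Write $w=w_h$ for the sequence in \eqref{wn}. It is positive and nonincreasing, and does not decay geometrically. So $w(n+1)/w(n-1)\to1$ along a sequence of integers $n\to\infty$. Since $w(n+1)\le\nu_h\bar F_h(n+y)\le w(n-1)$ for $y\in[0,1]$, along this sequence we have, in both models,
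\begin{equation}\label{flat}
\bar F_h(n+y)/w(n)\to1/\nu_h\qquad\text{uniformly in }y\in[0,1].
\end{equation}
Consider
$$\mathcal R_{m,n}:=\frac1{w(n)}\sum_{l=1}^me^{\theta(V_1+\dots+V_l-lv_h)}\,\one_{\{V_l\ne v_h,\ V_{l+1}=\dots=V_{l+n}=v_h\}} .$$
The $l$-th event says that a sojourn in $h$ begins at a time $T\in(l-1,l)$ and lasts beyond $l+n$. On it the exponential factor equals $\exp(-\int_0^Ta_{X_t}dt)$, because $a_h=0$. Given an entry at $T$, the sojourn lasts that long with probability $\bar F_h(n+l-T)$. The expected number of entries in $[0,m]$ is bounded uniformly in the initial regime and residual life. So by \eqref{flat}, for fixed $m$, the profile of $\mathcal R_{m,n}$ converges uniformly to
$$\nu_h^{-1}e^{-a_iy}\,U_{ih}([0,m-y]),$$
which is read as zero for $y>m$. Choose $n=n(m)$ so that the error is at most $1/m$ in both models. The profiles of $\mathcal R_m:=\mathcal R_{m,n(m)}$ are then uniformly bounded, and converge to $\rho_ie^{-a_iy}$, where $\rho_i:=x_i/\nu_h$ and $x_i:=U_{ih}([0,\infty))$.

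The vector $x$ is continuous in $\theta$, and we must check that it has no zero entry for small $\theta$. Let $e_h$ be the $h$-th unit vector. Let $D_0$ be the diagonal matrix with entries $\hat f_j(a_j)$ for $j\ne h$ and $0$ for $j=h$. The definition of $U$ gives $x=(1+x_h)Pe_h+PD_0x$, that is,
$$x=(1+x_h)(\mathrm{Id}-PD_0)^{-1}Pe_h .$$
The inverse exists because $P$ is irreducible. The factor $1+x_h$ is nonzero, since otherwise $x=0$ and $x_h=-1$ would both hold. As $\theta\to0$, the entries of $(\mathrm{Id}-PD_0)^{-1}Pe_h$ tend to the probabilities of ever entering $h$, which equal one. This proves (i) of Definition \ref{probe}. Part (ii) follows by time reversal.
\end{proof}

\section{Separation of the regimes}\label{algebra}

Identity \eqref{single} concerns one regime at a time, but involves only durations longer than a step. The shorter durations occur only in the sum \eqref{total}. The following two lemmas allow us to exploit these identities.

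\begin{Lemma}\label{cross}
Let $G,G^*$ be continuous functions on a segment, with $G$ nonconstant. Suppose that
$$G^*(\theta)-G^*(\eta)=p(\theta)q(\eta)\big(G(\theta)-G(\eta)\big)$$
for all $\theta,\eta$, where $p$ and $q$ have no zeros. Then $G^*$ is a M\"obius transformation of $G$.
\end{Lemma}
\begin{proof}
Fix $\theta_1,\theta_2,\theta_3$ at which $G$, and hence $G^*$, takes three distinct values. The cross ratio
$$\frac{(G(\theta)-G(\theta_2))(G(\theta_1)-G(\theta_3))}{(G(\theta)-G(\theta_3))(G(\theta_1)-G(\theta_2))}$$
is unchanged when $G$ is replaced by $G^*$, because the factors $p$ and $q$ cancel.
\end{proof}

We say that a function of $(\theta,\eta)$ has \emph{finite rank} if it is a finite sum of products of a continuous function of $\theta$ and a continuous function of $\eta$.

\begin{Lemma}\label{key}
Let $a,p$ be continuous functions on a segment $S$, and $b,q$ continuous functions on a segment $S'$. Assume that $a$ and $b$ are constant on no subsegment, and that $p$ and $q$ have no zeros. Let $\delta$ be an entire function which is not a polynomial. Suppose that, for an integer $N\ge0$ and a function $G$ of finite rank,
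\begin{equation}\label{keyeq}
p(\theta)q(\eta)\big[\delta(a(\theta))-\delta(b(\eta))\big](\theta-\eta)^N=\big(b(\eta)-a(\theta)\big)G(\theta,\eta)\quad\text{on }S\times S'.
\end{equation}
Then $N\ge1$, and there is one rational function $R$ such that $\theta=R(a(\theta))$ on a subsegment of $S$ and $\eta=R(b(\eta))$ on a subsegment of $S'$.
\end{Lemma}
\begin{proof}
Only finitely many functions of $\theta$ occur in \eqref{keyeq}, namely $\theta$, $a$, $\delta(a)$, $p$ and the factors of $G$. To each subsegment we attach the ideal of the polynomial relations which they satisfy on it. A polynomial ring over $\CC$ is Noetherian, so one of these ideals is maximal within the family. We shrink $S$ to the corresponding subsegment. A relation which holds on a subsegment of $S$ now holds on all of $S$. By continuity, the algebra $\mathcal A$ generated by our functions has no zero divisors. Let $F$ be its field of fractions. We shrink $S'$ and define $\mathcal A'$ and $F'$ in the same way. The natural map from $\mathcal A\otimes_\CC\mathcal A'$ to functions on $S\times S'$ is injective. So \eqref{keyeq} holds in $\mathcal A\otimes_\CC\mathcal A'$.

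Let $K:=\CC(x)$. Since $a$ and $b$ take infinitely many values, the maps $x\mapsto a$ and $x\mapsto b$ embed $K$ in $F$ and in $F'$. In the nonzero ring $F\otimes_KF'$ we have $a\otimes1=1\otimes b$, and $p\otimes q$ is invertible. Hence \eqref{keyeq} gives
\begin{equation}\label{tensor}
\big(\delta(a)\otimes1-1\otimes\delta(b)\big)\,(\theta\otimes1-1\otimes\eta)^N=0\qquad\text{in }F\otimes_KF' .
\end{equation}

We claim that if $\xi\in F$ is transcendental over $K$ and $\xi'\in F'$, then $\xi\otimes1-1\otimes\xi'$ is not a zero divisor. Indeed, $K(\xi)\otimes_KF'$ is a localization of the polynomial ring $F'[t]$, hence a domain. Our element is its nonzero element $t-\xi'$. A basis of $F$ over $K(\xi)$ makes $F\otimes_KF'$ a free module over this domain, and the claim follows.

The element $\delta(a)$ is transcendental over $K$. Otherwise the identity theorem would make $\delta$ an algebraic entire function, and so a polynomial. Therefore \eqref{tensor} reduces to $(\theta\otimes1-1\otimes\eta)^N=0$. This forces $N\ge1$ and, by the claim again, $\theta$ is algebraic over $K$. Let $\mu\in K[t]$ be its minimal polynomial. The subring $K[\theta]\otimes_KF'$ is $F'[t]/(\mu)$, so $\mu$ divides $(t-\eta)^N$ in $F'[t]$. In characteristic zero $\mu$ has no repeated root. Hence $\mu=t-\eta$. Thus $\theta$ and $\eta$ are the images of the same element $R$ of $K$.
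\end{proof}

\begin{Remark}
Evaluating \eqref{keyeq} at points where $a(\theta)=b(\eta)$ gives only $0=0$. The tensor product imposes $a=b$ while keeping $\delta(a)$ and $\delta(b)$ independent. This is legitimate because the identity is algebraic and $\delta$ is not.
\end{Remark}

\section{Identification of the regime model}\label{ident}

If at most one regime is heavy, we use the probe of Lemma \ref{light}. Otherwise we use the probes of Lemma \ref{heavy}. In both cases we may assume that, for every pair of these probes,
\begin{equation}\label{nonzero}
\Gamma[f_i(1+\cdot)](a_i,b_i)\ne0\qquad(i\in I).
\end{equation}
For real arguments this follows from \eqref{one}. For imaginary arguments it follows from continuity at $(0,0)$ when $t_0$ is small.

\subsection{Sojourns longer than one step}

\begin{Lemma}\label{tails}
For each $i\in I$ there is $\kappa_i>0$ such that $f^*_i=\kappa_if_i$ almost everywhere on $(1,\infty)$. Moreover, $c_i=\kappa_ic^*_i$ for every pair of the above probes.
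\end{Lemma}
\begin{proof}
Let $H_n$ and $H^*_n$ be the Laplace transforms of $f_i(n+\cdot)$ and $f^*_i(n+\cdot)$. They tend to zero at $+\infty$, and $H_1,H_1^*$ are nonconstant by \eqref{one} and \eqref{subset}. Choose a probe for which $a_i$ is nonconstant, namely the real probe or the probe of a heavy regime $h\ne i$, and use it on both sides. By \eqref{single} and \eqref{divdiff},
\begin{equation}\label{Hn}
c_i\big[H_n(a_i)-H_n(b_i)\big]=c_i^*\big[H^*_n(a_i)-H^*_n(b_i)\big],\qquad n=1,2 .
\end{equation}
The values of $a_i$ fill an interval in $(-\eps_i,\infty)$ or on the imaginary axis. A polynomial relation among our transforms on such an interval extends to the right half-plane, by the identity theorem and, in the second case, the reflection principle.

By Lemma \ref{cross}, $H_1^*$ is a M\"obius transformation of $H_1$. Since both vanish at $+\infty$, there are constants $\kappa\ne0$ and $\gamma$ with
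\begin{equation}\label{mob}
H_1^*\,(1-\gamma H_1)=\kappa H_1 .
\end{equation}
We have to show that $\gamma=0$. Eliminate $c_i$ and $c_i^*$ from \eqref{Hn} and use \eqref{mob}. For all large real $a,b$ this gives
\begin{equation}\label{H2}
H_2^*(a)-H_2^*(b)=\frac{\kappa\,(H_2(a)-H_2(b))}{(1-\gamma H_1(a))(1-\gamma H_1(b))}.
\end{equation}
Letting $b\to\infty$ we get $H_2^*=\kappa H_2/(1-\gamma H_1)$. Substitution in \eqref{H2} yields
$$\gamma\,\big[H_2(a)H_1(b)-H_2(b)H_1(a)\big]=0 .$$
Suppose that $\gamma\ne0$. Then $H_2=\omega H_1$ with $\omega\ge0$, and consequently $H_2^*=\omega H_1^*$. Put $g(a):=\int_0^1e^{-at}f_i(1+t)\,dt$, and define $g^*$ likewise. From $H_1=g+e^{-a}H_2$ we get $g=(1-\omega e^{-a})H_1$, and similarly $g^*=(1-\omega e^{-a})H_1^*$. So the entire functions $g,g^*$ are not identically zero, and hence are positive on the real line. Now \eqref{mob} becomes
$$g^*\,(1-\omega e^{-a}-\gamma g)=\kappa\,g\,(1-\omega e^{-a})\qquad\text{on }\CC .$$
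If $\omega>0$, then at $a=\ln\omega$ we obtain $\gamma gg^*=0$, which is false. If $\omega=0$, the identity shows that $1-\gamma g$ has no zeros. Being of exponential type, it is the exponential of an affine function. It tends to one at $+\infty$, so it is identically one, which is false again.

Hence $\gamma=0$, and \eqref{mob} gives the first claim. The second follows from \eqref{single} with $n=1$ and \eqref{nonzero}.
\end{proof}

\subsection{Sojourns shorter than one step}

\begin{Theorem}\label{sojourn}
We have $I^*=I$, and $f_i^*=f_i$ almost everywhere and $\nu_i^*=\nu_i$ for every $i\in I$.
\end{Theorem}
\begin{proof}
Put $d_i:=f^*_i-\kappa_if_i$ for $i\in I$, and $d_i:=f_i^*$ for $i\in I^*\setminus I$. By Lemma \ref{tails} and \eqref{subset}, each $d_i$ vanishes outside $[0,1]$. Let $B$ be the set of those $i$ for which $d_i\ne0$ in $L^1$. For $i\in B$ the transform $\hat d_i$ is entire and nonzero and tends to zero at $+\infty$, so it is not a polynomial. By \eqref{total} and Lemma \ref{tails}, for every pair of probes,
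\begin{equation}\label{bad}
\sum_{j\in B}c^*_j\,\Gamma[d_j](a_j,b_j)=0 .
\end{equation}
Suppose that $B$ is nonempty, and let $i\in B$. Multiply \eqref{bad} by $\prod_{j\in B}(b_j-a_j)$, and use \eqref{divdiff} together with
$$b_j-a_j=(b_i-a_i)+(v_j-v_i)(\theta-\eta).$$
Since the levels are distinct, we obtain
\begin{equation}\label{reduced}
c_i^*\,\big[\hat d_i(a_i)-\hat d_i(b_i)\big]\,(\theta-\eta)^{|B|-1}=(b_i-a_i)\,G_i(\theta,\eta),
\end{equation}
where $G_i$ has finite rank. This has the form \eqref{keyeq}.

\smallskip
\noindent\emph{Case 1: there are two heavy regimes $h$ and $l$.} Use the probe of $h$ for $\theta$ and that of $l$ for $\eta$. If $i\in B\setminus\{h,l\}$, then $a_i=\theta(v_h-v_i)$ and $b_i=\eta(v_l-v_i)$ are nonconstant. Lemma \ref{key} gives $R(x)=x/(v_h-v_i)=x/(v_l-v_i)$, which is impossible. So $B\subset\{h,l\}$, and by symmetry we may assume that $l\in B$.

Now use the probe of $h$ on both sides. Then $a_h=b_h=0$, so the term $j=h$ of \eqref{bad}, if present, has finite rank. Multiplying \eqref{bad} by $b_l-a_l$ alone, we obtain \eqref{keyeq} with $\delta=\hat d_l$ and $N=0$. This contradicts Lemma \ref{key}.

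\smallskip
\noindent\emph{Case 2: at most one regime is heavy.} Use the real probe on both sides. Each $a_i$ is strictly convex. We apply Lemma \ref{key} to \eqref{reduced} for each $i\in B$ in turn, shrinking the interval each time. It follows that $|B|\ge2$, and that on a common interval $S_0$ we have $\theta=R_i(a_i(\theta))$ with rational $R_i$, for all $i\in B$.

For distinct $i,j\in B$ we therefore have $a_j=\phi_{ji}(a_i)$ on $S_0$, where
$$\phi_{ji}(x):=x-(v_j-v_i)R_i(x).$$
The rational functions $\phi_{ji}$ and $\phi_{ij}$ are inverse to each other, so they are M\"obius transformations. They are not affine, since otherwise $R_i$, and hence $a_i$, would be affine. Thus $\phi_{ji}$ is bounded at infinity, which means that $R_i(x)/x\to1/(v_j-v_i)$. This limit determines $j$ from $i$. So $B=\{i,j\}$, and $\phi_{ji}(x)=x_1+\gamma/(x-x_0)$ for some constants with $\gamma\ne0$.

For $\theta,\eta\in S_0$ we now have
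$$b_j-a_j=\frac{-\gamma\,(b_i-a_i)}{(a_i-x_0)(b_i-x_0)} .$$
Multiplication of \eqref{bad} by $b_j-a_j$ gives
$$\hat d_j(a_j)-\hat d_j(b_j)=\frac{\gamma\,c_i^*}{c_j^*\,(a_i-x_0)(b_i-x_0)}\,\big[\hat d_i(a_i)-\hat d_i(b_i)\big].$$
The coefficient is a product of zero-free functions of $\theta$ and of $\eta$. By Lemma \ref{cross} and the identity theorem, $\hat d_j(x_1+\gamma/(x-x_0))$ is a M\"obius transformation of $\hat d_i(x)$ for all $x\ne x_0$. The former has an essential singularity at $x_0$, whereas the latter is meromorphic there. This is a contradiction.

\smallskip
Hence $B$ is empty. Since densities have mass one, $I^*=I$ and $\kappa_i=1$. Finally, $\PP(V_1=v_i)=\nu_i\int_1^\infty\bar F_i(t)\,dt$ gives $\nu_i^*=\nu_i$.
\end{proof}

\subsection{The transition matrix}

\begin{Theorem}\label{matrix}
If $\bar F_j(2)>0$, then $p^*_{ij}=p_{ij}$ for every $i$.
\end{Theorem}
\begin{proof}
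Let $i\ne j$, and consider the measure $\PP(V_0=v_i,\ V_1\in dv,\ V_2=v_j)$. On this event a sojourn in $i$ covers $[-1,0]$ and ends at a time $x\in(0,1)$. Such an ending has intensity $\nu_i\bar F_i(1+x)\,dx$. After a further time $t<1-x$, a sojourn in $j$ begins and lasts beyond time $2$. Let $w$ be the integral of $v_X-v_j$ over the intermediate period, so that $V_1=v_j+(v_i-v_j)x+w$. Let $\Pi(dt,dw)$ be the expected number of entries into $j$ with these values of $t\le1$ and $w$, after an exit from $i$. This is a finite measure. Our measure has the density
$$\frac{\nu_i}{|v_i-v_j|}\int\one_{\{0<x<1-t\}}\,\bar F_i(1+x)\,\bar F_j(2-x-t)\,\Pi(dt,dw),\qquad x=\frac{v-v_j-w}{v_i-v_j}.$$

Write $\Pi=p_{ij}\delta_{(0,0)}+\Pi_1$, where $\Pi_1$ accounts for paths with at least one intermediate sojourn. The integrand is continuous at a given $v$ unless $x=0$ or $x=1-t$. These two equations prescribe the value of the integral of $v_X-v_j$, respectively of $v_X-v_i$, over the intermediate period. The last intermediate regime differs from $j$, and the first differs from $i$. So by (A1) both equations define $\Pi_1$-null sets. By dominated convergence, the contribution of $\Pi_1$ is continuous in $v$.

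The density is therefore continuous outside $\{v_i,v_j\}$, and at $v_j$ it has a jump of absolute size
$$\nu_i\,p_{ij}\,\bar F_i(1)\,\bar F_j(2)\,/\,|v_i-v_j| .$$
This number is the same in both models. By Theorem \ref{sojourn}, so are all its factors other than $p_{ij}$, and they are positive.
\end{proof}

\subsection{Summary}\label{summary}
We return to a general time step. Theorems \ref{reduction}, \ref{sojourn} and \ref{matrix} together prove the following.

\begin{Theorem}\label{main}
Fix $\Delta>0$. Let $\M$ and $\M^*$ be models of the form \eqref{model} satisfying (A1) and (A2), with possibly different numbers of regimes, whose returns at step $\Delta$ have the same law.
\begin{itemize}
\item[(i)] If $\bar F_i(\Delta)>0$ for every regime of $\M$, then the two models have the same number of regimes, the same levels, the same sojourn law at each level, the same $\beta$ and the same law of $J$.
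\item[(ii)] If $\bar F_i(2\Delta)>0$ for every regime of $\M$, then they also have the same transition matrix. That is, $\M=\M^*$.
\end{itemize}
In particular, if $\M$ is Markov switching, then $\M^*=\M$ whatever the value of $\Delta$.
\end{Theorem}

\begin{Remark}
(i) A further independent L\'evy component with known law and arbitrary tails may be added to \eqref{model}. Its characteristic function has no zeros and can be divided out.

(ii) After Theorem \ref{reduction} we used only the law of $\{V_n\}$. The conclusions about the regime process therefore hold for every observation scheme which determines that law. An example is given by the counts, in bins of length $\Delta$, of a Poisson process with intensity $v_{X_t}$, whose generating function is $\EE\exp\sum_n(s_n-1)V_n$.
\end{Remark}

Without any condition on the sojourn laws, identification fails.

\begin{Theorem}\label{counter}
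For every $\Delta>0$ there is a continuum of stationary regime processes with seven regimes, the same levels and sojourn laws, and different irreducible transition matrices, which all produce the same law of returns. One of the sojourn laws is exponential and the other six are deterministic.
\end{Theorem}
\begin{proof}
Let $v_i=i$ for $i=1,\dots,7$, and let $0<\tau<\Delta/4$. Regime $7$ has an exponential sojourn. Regimes $2$ and $5$ last $2\tau$, and regimes $1,3,4,6$ last $\tau$. For $p\in(0,1)$ put
$$p_{74}=p_{75}=\tfrac12,\quad p_{46}=p_{13}=p_{27}=p_{37}=1,\quad p_{52}=p_{61}=p,\quad p_{51}=p_{62}=1-p .$$
An excursion from regime $7$ consists of two halves of length $2\tau$. The first is either $(5)$ or $(4,6)$, with integrated variance $10\tau$ in both cases. The second is either $(2)$ or $(1,3)$, with integrated variance $4\tau$ in both cases.

Condition on the starting times of the excursions, whose law does not involve $p$. The sequence $\{V_n\}$ then depends only on the choices made in those halves which contain a grid point in their interior. Each excursion has at most one such half. Each single choice is a fair coin toss, and choices in different excursions are independent. Hence the law of $\{V_n\}$, and with it the law of the returns, does not depend on $p$.
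\end{proof}

\section{A discriminating statistic}\label{stat}

Theorem \ref{main} allows a surrogate data test in the spirit of \cite{DGR} to be made consistent. We use empirical characteristic functions, as in \cite{Feu}, and maximize the critical value over the null class, as in \cite{Duf}.

Label the regimes by increasing level. We say that models converge if the number of regimes is eventually constant, the levels, $P$ and $\beta$ converge, the densities converge in $L^1((1+t)dt)$, and the laws of $J_\Delta$ converge weakly. Let $\varphi^m_\M$ be the characteristic function of $(r(1),\dots,r(m))$. Given $N$ returns, let $\hat\varphi^m_N$ be the empirical characteristic function of the $N-m+1$ blocks of $m$ consecutive returns, with $\hat\varphi_N^m:=0$ for $m>N$. With $\gamma_m$ the standard normal law on $\mathbb R^m$, put
$$T_N(\M):=\|\hat\varphi_N-\varphi_\M\|,\qquad\|\varphi\|^2:=\sum_{m\ge1}2^{-m}\int|\varphi^m|^2\,d\gamma_m .$$

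\begin{Theorem}\label{test}
Let $\mathscr A$ be a compact class of models, each of which satisfies $\bar F_i(2\Delta)>0$ for all $i$.
\begin{itemize}
\item[(i)] If the true model lies in $\mathscr A$, then any minimizer of $T_N$ over $\mathscr A$ converges to it almost surely as $N\to\infty$.
\item[(ii)] Let $\alpha\in(0,1)$, and let $t_N$ be the supremum over $\M\in\mathscr A$ of the $(1-\alpha)$-quantile of $T_N(\M)$ under $\M$. The test which rejects $\mathscr A$ when $\min_{\mathscr A}T_N>t_N$ has level at most $\alpha$ for every $N$. Under any model outside $\mathscr A$ satisfying (A1) and (A2), it almost surely rejects for all large $N$.
\end{itemize}
\end{Theorem}
\begin{proof}
When models converge, the laws of $X$ on bounded intervals converge in total variation. Hence $\M\mapsto\varphi_\M$ is continuous. The process $X$ is regenerative, with an absolutely continuous cycle length of finite mean. So it converges to stationarity in total variation \cite[Section VI.1]{Asm} and is mixing, and the returns are ergodic. By the ergodic theorem, Fubini's theorem and bounded convergence, $T_N(\M_0)\to0$ almost surely under any model $\M_0$. Thus $T_N(\M)\to\|\varphi_{\M_0}-\varphi_\M\|$ uniformly in $\M$. By Theorem \ref{main}, this continuous limit can vanish on $\mathscr A$ only at $\M=\M_0$. Compactness gives (i), and shows that $\min_{\mathscr A}T_N$ has a positive limit when $\M_0\notin\mathscr A$.

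The bound on the level is immediate, so it remains to prove that $t_N\to0$. Fix $m$ and $u\in\mathbb R^m$. Let $s_n(\M)$ be the standard deviation of $\sum_{l=1}^n\exp(\ii\,u\cdot(r(l),\dots,r(l+m-1)))$. It is continuous in $\M$, subadditive in $n$ and at most $n$, and $s_n(\M)/n\to0$. Given $\delta>0$, finitely many of the open sets $\{s_n<\delta n\}$ cover $\mathscr A$, say those with $n\le n_0$. Subadditivity then gives $s_N\le\delta N+n_0$ on $\mathscr A$. By bounded convergence, $\sup_{\M\in\mathscr A}\EE_\M T_N(\M)^2\to0$, and Chebyshev's inequality completes the proof.
\end{proof}

If $\mathscr A$ consists of Markov switching models, this test detects every departure from exponential sojourns within our family. The number of regimes under the alternative need not be known.

\section{Conclusion}\label{concl}

We have shown that returns at one fixed frequency determine a semi-Markov volatility model of the form \eqref{model} with any finite number of regimes, under (A1), (A2) and the condition that each regime can outlast two steps. Within this family, the choice between Markov and semi-Markov switching and the choice of the number of regimes are therefore well posed without a parametric assumption on the sojourn laws.

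Several questions remain open. The proof does not cover sojourn laws which depend on the next regime, drifts which are not affine in the variance, regime dependent jumps, or unknown jumps which violate (A2). The example of Theorem \ref{counter} violates both (A1) and the condition on the supports. We do not know whether the latter condition can be dropped when (A1) is kept. Finally, Theorem \ref{test} gives no rate of convergence. Since the proof inverts Laplace transforms, we expect the recovery of durations far below the sampling step to be severely ill-posed.

\end{document}
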